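\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof of Nearly Minimax Optimal Regret\\
for Average-reward Linear Mixture MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit regret minimization in average-reward linear mixture Markov decision
processes with dimension $d$, diameter $D$ and horizon $T$. Wu, Zhou and Gu
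showed that their algorithm UCRL2-VTR, with a Bernstein-type bonus, has regret
$\tilde O(D\sqrt{dT}+d\sqrt{DT}+Dd^{7/4}T^{1/4})$. We give a short,
self-contained proof of this theorem, for the same algorithm and the same
confidence radii. Existing analyses rest on a total variance lemma, and ours
does not. We telescope $w+\eta w^2$ in place of the optimistic value function
$w$, and the convexity of this function cancels the variance in the bonus at
every round. We also give a short proof of the matching $\Omega(d\sqrt{DT})$
lower bound.
\end{abstract}

\section{INTRODUCTION}

In average-reward reinforcement learning, an agent follows a single trajectory
of an unknown Markov decision process (MDP) and competes with the best long-run
reward per step. For large state spaces, a standard model is the
\emph{linear mixture MDP}, whose transition kernel is linear in an unknown
$d$-dimensional vector. \citet{wu} identified the minimax regret of this model
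as $d\sqrt{DT}$, up to logarithmic factors, when $d\ge D$ and $T$ is large.

The difficulty is the factor $\sqrt D$. An optimistic value function has range
$D$, so its variance over one transition can be of order $D^2$, and a direct
argument gives only $dD\sqrt T$. \citet{wu} therefore bound the regret in terms
of the sum of these variances. They then prove a \emph{total variance lemma},
which says that the sum is of order $DT$. That lemma amounts to a second regret
analysis, with its own decomposition, martingale and sum of bonuses.

\textbf{Main contribution.}
We prove the Bernstein upper bound of \citet{wu}, for all $d$, $D$ and $T$,
without bounding the total variance (Theorem~\ref{thm:upper}). The proof sums a
single one-step inequality. It imports no result on value iteration or
self-normalized martingales, and the only concentration inequality it quotes is
Azuma--Hoeffding. To complete the minimax statement we also reprove the lower
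bound (Theorem~\ref{thm:lower}).

\textbf{Technical novelty.}
Let $w$ be the centered optimistic value function and let $g=w+\eta w^2$ for a
small $\eta>0$. If $s'$ is the random successor of $s$, expanding a square gives
\begin{equation}\label{eq:key}
\E g(s')-g(s)\;\ge\;\big(1+2\eta w(s)\big)\big(\E w(s')-w(s)\big)
+\eta\operatorname{Var}w(s').
\end{equation}
The factor $1+2\eta w(s)$ is within $\eta D$ of one, and the regret of a round
lies in $[-1,1]$. Using $g$ in place of $w$ therefore costs $\eta D$ per round.
In exchange we gain $\eta\operatorname{Var}w(s')$, which is the term that the
AM--GM inequality splits off from a Bernstein bonus. The two cancel. The
parameter $\eta$ appears only in the analysis.

\textbf{Notation.}
We write $\|x\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and
$\spn(u)=\max u-\min u$. The point of an interval $I$ closest to $z$ is
$[z]_I$. The symbol $\tilde O$ hides absolute constants and logarithmic factors
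in $d,D,T,1/\delta$ and the norm bound $B$. The logarithm of $B$ enters through
the confidence radii, as it does in \citet{wu}.

\section{RELATED WORK}

\textbf{Average-reward MDPs.}
Extended value iteration (EVI) and the bound of its span by the diameter are due
to \citet{jaksch}. The algorithm, the two theorems and the hard instance studied
here are those of \citet{wu}, who build on the weighted regression of
\citet{zgs}. \citet{chae} replace the diameter by the span of the optimal bias,
using a different planner. Their analysis keeps the three confidence events of
\citet{wu} and the reduction to a sum of variances.

\textbf{Total variance arguments.}
These were developed by \citet{azar13,azar17} and brought to UCRL2 by
\citet{fruit}. They also underlie the recent tabular bounds of \citet{zamir}.
Telescoping $w^2$ is the usual way to prove a total variance lemma, and our
observation is that doing it inside the regret decomposition makes the lemma
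unnecessary. The closest precedent we know is \citet{leeoh}. For a different,
episodic tabular algorithm, they separate variances from visit counts with a
free parameter, and absorb the variances into a quadratic function of the
optimal value.

\textbf{Concentration and lower bounds.}
We claim no novelty for our supporting tools. The determinant arguments are from
\citet{abbasi}. \citet{wu} quote the self-normalized Bernstein inequality of
\citet{zgs}. We prove the version we need by the argument of \citet{mgr}, which
uses the hyperbolic cosine method of \citet{pinelis}. Validating variance
estimates by induction on time also appears in \citet{zg}. The lower bound
combines the decomposition of regret into gaps \citep[see, e.g.,][]{sj} with
Assouad's hypercube argument \citep[see][Chapter~24]{ls}.

\section{PRELIMINARIES}

The MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a known
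reward $r:\mathcal S\times\mathcal A\to[0,1]$, and an unknown kernel $\PP$. We
write $[\PP F](s,a)=\sum_{s'}\PP(s'|s,a)F(s')$. The learner knows a bound
$D\ge1$ on the \emph{diameter}: for all $s,s'$, some stationary policy reaches
$s'$ from $s$ in expected time at most $D$. Let $\rho^*\in[0,1]$ be the optimal
long-run average reward, and let $r_t=r(s_t,a_t)$. The regret is
$\Reg(T)=\sum_{t=1}^T(\rho^*-r_t)$.

\begin{definition}\label{def:mix}
Given known features $\phi(s'|s,a)\in\R^d$, put
$\phi_F(s,a)=\sum_{s'}\phi(s'|s,a)F(s')$. The MDP is a \emph{$B$-bounded linear
mixture MDP} if $\PP(s'|s,a)=\la\phi(s'|s,a),\theta^*\ra$ for some
$\|\theta^*\|\le B$, and $\|\phi_F(s,a)\|\le1$ for all $s,a$ and all
$F:\mathcal S\to[0,1]$.
\end{definition}

Thus $\PP F=\la\phi_F,\theta^*\ra$, and $F\equiv1$ shows that $B\ge1$. Let
$\mathcal B$ be the set of $\theta$ such that $\la\phi(\cdot|s,a),\theta\ra$ is
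a probability distribution for every $(s,a)$.

\section{ALGORITHM}\label{sec:alg}

We recall UCRL2-VTR with Bernstein-type bonus \citep{wu}. Set $\lambda=1/B^2$,
$\epsilon=1/\sqrt T$ and $\iota_t=\log(4t^2/\delta)$. The confidence radii are
\begin{align*}
\hat\beta_t&=8\sqrt{d\,\iota_t\log(1+t/(4\lambda))}+4\sqrt d\,\iota_t+1,\\
\check\beta_t&=8d\sqrt{\iota_t\log(1+t/(4\lambda))}+4\sqrt d\,\iota_t+1,\\
\tilde\beta_t&=2D^2\sqrt{d\,\iota_t\log(1+tD^2/(4d\lambda))}+D^2\iota_t+1.
\end{align*}
\emph{Ridge regression} on a stream of pairs $(x_t,y_t)$ computes
\begin{equation}\label{eq:ridge}
\Sigma_t=\lambda I+\sum_{i<t}x_ix_i^\top,\qquad
\theta_t=\Sigma_t^{-1}\sum_{i<t}y_ix_i .
\end{equation}
The algorithm runs two such regressions, marked by hats and by tildes. Round $t$
has four steps.

\begin{enumerate}
\item \textbf{Plan.} If $t=1$, or if $\det\hat\Sigma_t$ exceeds twice its value
at the start of the current episode, start a new episode $k$ and set $t_k=t$.
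Define
\[
\mathcal C_k=\{\theta\in\mathcal B:
\|\theta-\hat\theta_{t_k}\|_{\hat\Sigma_{t_k}}\le\hat\beta_{t_k}\},\qquad
\cL_ku(s)=\max_a\Big\{r(s,a)+\max_{\theta\in\mathcal C_k}
\la\theta,\phi_u(s,a)\ra\Big\}.
\]
Run EVI: starting from $u=0$, repeat $u\leftarrow\cL_ku$ until
$\spn(\cL_ku-u)\le\epsilon$. For all rounds $t$ of this episode, let
$w_t=u-(\max u+\min u)/2$.

\item \textbf{Act.} Play an action $a_t$ attaining the maximum in
$\cL_kw_t(s_t)$, and observe $s_{t+1}$.

\item \textbf{Estimate the variance.} With features evaluated at $(s_t,a_t)$,
set
\begin{align*}
\bar V_t&=\big[\la\phi_{w_t^2},\tilde\theta_t\ra\big]_{[0,D^2/4]}
-\big[\la\phi_{w_t},\hat\theta_t\ra\big]_{[-D/2,D/2]}^2,\\
E_t&=\min\big\{D^2/4,\ \tilde\beta_t\|\phi_{w_t^2}\|_{\tilde\Sigma_t^{-1}}\big\}
+\min\big\{D^2/4,\ D\check\beta_t\|\phi_{w_t}\|_{\hat\Sigma_t^{-1}}\big\},\\
\bar\sigma_t^2&=\max\{D^2/d,\ \bar V_t+E_t\}.
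\end{align*}
These definitions force $D/\sqrt d\le\bar\sigma_t\le D$.

\item \textbf{Update.} Append to the two streams the pairs
\[
(\hat x_t,\hat y_t)=\big(\phi_{w_t}(s_t,a_t),\,w_t(s_{t+1})\big)/\bar\sigma_t,
\qquad
(\tilde x_t,\tilde y_t)=\big(\phi_{w_t^2}(s_t,a_t),\,w_t^2(s_{t+1})\big).
\]
\end{enumerate}

\textbf{Relation to the printed pseudocode.}
We have corrected three slips in \citet{wu}. Their pseudocode centers $u$ by
$(\max u-\min u)/2$, while their proof uses the midpoint, as we do. It clips the
estimated mean to $[0,D/2]$, which need not contain the mean of a centered
function. It also leaves $w$ undefined in the first episode, so we plan at
$t=1$.

\textbf{Termination of EVI.}
The algorithm presupposes that EVI returns whenever $\theta^*\in\mathcal C_k$,
and we adopt this convention. In periodic MDPs the plain iteration can cycle.
The usual remedy is the update $u\leftarrow(u+\cL_ku)/2$. With that update the
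convention always holds and our proof still applies (Remark~\ref{rem:halt}).

\section{MAIN RESULTS}

\begin{theorem}[\citealp{wu}]\label{thm:upper}
Let $\delta\in(0,1)$. In any $B$-bounded linear mixture MDP of diameter at most
$D$, and from any initial state, the algorithm of Section~\ref{sec:alg}
satisfies, with probability at least $1-3\delta$,
\[
\Reg(T)=\tilde O\big(D\sqrt{dT}+d\sqrt{DT}+Dd^{7/4}T^{1/4}\big).
\]
\end{theorem}

For $d\ge D$ and $T\ge D^2d^3$ the bound is $\tilde O(d\sqrt{DT})$.
Remark~\ref{rem:burn} shows that $T\ge Dd^3$ is already enough.

\textbf{Comparison with the existing proofs.}
Three parts of the original argument disappear. Inequality~\eqref{eq:key}
replaces the total variance lemma, along with its martingale event and its
second summation of the bonuses. A stopping time replaces the auxiliary
confidence set of radius $\check\beta_t$. Finally, the two properties of EVI
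that we need are read off its iterates, so no optimistic MDP has to be
constructed. The first two changes reduce the failure probability from $5\delta$
to $3\delta$.

\begin{theorem}[\citealp{wu}]\label{thm:lower}
Let $d\ge2$, $D\ge3$, $T\ge16d^2D/2025$ and $B\ge1+d/(24\sqrt{DT})$. For every
algorithm there are a $B$-bounded linear mixture MDP of diameter $D$ and an
initial state such that
\[
\E[\Reg(T)]\ge d\sqrt{DT}/576 .
\]
\end{theorem}

\begin{remark}
The printed lower bound has the constant $1/2025$, asks only for $B>1$, and does
not restrict $D$. Its proof, however, uses $D\ge3$ and $B\ge(1+\Delta)^2$ for a
$\Delta$ of order $d/\sqrt{DT}$. We state such conditions explicitly and make no
claim outside them.
\end{remark}

\section{CONCLUSION AND FUTURE WORK}

The factor $\sqrt D$ in the regret of UCRL2-VTR can be obtained one round at a
time, because a small convex perturbation of the value function pays for the
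variance in the bonus. This step uses only an optimistic Bellman inequality and
a bound on the span. It would be natural to try it on the clipped planner of
\citet{chae} and on tabular Bernstein algorithms.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

Let $\mathcal F_t$ be the history up to and including $(s_t,a_t)$. Write
$\E_t=\E[\,\cdot\,|\mathcal F_t]$ and
$V_t=\operatorname{Var}(w_t(s_{t+1})\,|\,\mathcal F_t)$. We use three lemmas,
all proved in Appendix~\ref{app:lemmas}. The first describes the planner.

\begin{lemma}\label{lem:evi}
If $\theta^*\in\mathcal C_k$, then throughout episode $k$ we have
$|w_t|\le D/2$ and $\cL_kw_t\ge w_t+\rho^*-\epsilon$.
\end{lemma}

The second collects what we need about ridge regression.

\begin{lemma}\label{lem:ridge}
In \eqref{eq:ridge}, let $x_t$ be $\mathcal F_t$-measurable with $\|x_t\|\le L$.
Let $\xi_t=y_t-\la x_t,\theta^*\ra$ be $\mathcal F_{t+1}$-measurable with
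$|\xi_t|\le R$, $\E_t\xi_t=0$ and $\E_t\xi_t^2\le\sigma^2$. Put
\[
q_t=\min\{1,\|x_t\|_{\Sigma_t^{-1}}\},\qquad
\Gamma_t=\min\big\{t,\ 2d\log(1+tL^2/(d\lambda))\big\}.
\]
Then $\sum_{i\le t}q_i^2\le\Gamma_t$. Moreover, with probability at least
$1-\delta$,
\[
\|\theta_t-\theta^*\|_{\Sigma_t}\le2\sigma\sqrt{\Gamma_t\iota_t}+R\iota_t+1
\qquad\text{for all }t.
\]
\end{lemma}

The third validates the estimates. Let $\tau$ be the first round $t$ at which
$\|\hat\theta_t-\theta^*\|_{\hat\Sigma_t}>\hat\beta_t$ or
$\|\tilde\theta_t-\theta^*\|_{\tilde\Sigma_t}>\tilde\beta_t$. This is a stopping
time, and $\theta^*\in\mathcal C_k$ whenever $t_k<\tau$. The behavior of the
algorithm from round $\tau$ on plays no role.

\begin{lemma}\label{lem:conf}
For $t<\tau$ we have $\|\hat x_t\|\le\sqrt d$, $\|\tilde x_t\|\le D^2/4$ and
\begin{equation}\label{eq:var}
V_t\le\bar\sigma_t^2\le V_t+D^2/d+2E_t .
\end{equation}
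Moreover, $\tau>T$ with probability at least $1-2\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $T<d$, then $\Reg(T)\le T\le d\sqrt{DT}$. So let $T\ge d$, and set
\[
W=DT+D^2T/d+D^2d^{3/2}\sqrt T,\qquad \eta=d/\sqrt W\le1/D,\qquad
g_t=w_t+\eta w_t^2 .
\]
Write $\hat q_t$ and $\tilde q_t$ for the quantity $q_t$ of
Lemma~\ref{lem:ridge} in the two regressions.

\emph{The bonus.} Fix a round $t\le T$ with $t<\tau$, in episode $k$, and let
\[
b_t=\max_{\theta\in\mathcal C_k}\la\theta-\theta^*,\phi_{w_t}(s_t,a_t)\ra
\in[0,D].
\]
The eigenvalues of
$\hat\Sigma_{t_k}^{-1/2}\hat\Sigma_t\hat\Sigma_{t_k}^{-1/2}$ are at least $1$
and have product at most $2$. Hence $\hat\Sigma_t\preceq2\hat\Sigma_{t_k}$, and
$\|\theta-\theta^*\|_{\hat\Sigma_t}\le2\sqrt2\,\hat\beta_{t_k}\le3\hat\beta_T$
for $\theta\in\mathcal C_k$. By Cauchy--Schwarz and
$\hat\beta_T\bar\sigma_t\ge D$,
\begin{equation}\label{eq:bonus}
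b_t\le\min\big\{D,\ 3\hat\beta_T\bar\sigma_t\|\hat x_t\|_{\hat\Sigma_t^{-1}}\big\}
\le3\hat\beta_T\bar\sigma_t\hat q_t .
\end{equation}

\emph{One round.} Let $Z=w_t(s_{t+1})-w_t(s_t)$ and $\mu=1+2\eta w_t(s_t)$.
Since $a_t$ is greedy, Lemma~\ref{lem:evi} gives
$\E_tZ\ge\rho^*-r_t-\epsilon-b_t$. It also gives $|\mu-1|\le\eta D\le1$. Using
$\E_tZ^2\ge V_t$ and $|\rho^*-r_t|\le1$, we obtain
\begin{equation}\label{eq:drift}
\E_tg_t(s_{t+1})-g_t(s_t)=\mu\,\E_tZ+\eta\,\E_tZ^2
\ge\rho^*-r_t-\eta D-2\epsilon-(2b_t-\eta V_t).
\end{equation}
By \eqref{eq:bonus} and \eqref{eq:var},
\begin{equation}\label{eq:cancel}
2b_t-\eta V_t\le\big(6\hat\beta_T\bar\sigma_t\hat q_t-\eta\bar\sigma_t^2\big)
+\eta\big(D^2/d+2E_t\big).
\end{equation}
The first bracket is at most $9\hat\beta_T^2\hat q_t^2/\eta$ by AM--GM, whatever
the value of $\bar\sigma_t$. Therefore
\begin{equation}\label{eq:step}
\boxed{\ \rho^*-r_t\le\big(\E_tg_t(s_{t+1})-g_t(s_t)\big)
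+\frac{9\hat\beta_T^2\hat q_t^2}{\eta}
+\eta\Big(D+\frac{D^2}{d}+2E_t\Big)+2\epsilon .\ }
\end{equation}

\emph{Summation.} The map $z\mapsto z+\eta z^2$ is increasing on $[-D/2,D/2]$,
so $\spn(g_t)\le D$ for $t<\tau$. The martingale differences
$\mathbf 1\{t<\tau\}(\E_tg_t(s_{t+1})-g_t(s_{t+1}))$ are thus bounded by $D$. By
Azuma--Hoeffding, their sum over $t\le T$ is at most $D\sqrt{2T\log(1/\delta)}$
with probability at least $1-\delta$. Assume that this holds and that $\tau>T$.
The two events together have probability at least $1-3\delta$.

The differences $g_t(s_{t+1})-g_t(s_t)$ telescope to at most $D$ in each
episode. Since $\operatorname{tr}\hat\Sigma_T\le d(\lambda+T)$, the number $K$
of episodes satisfies
$2^{K-1}\le\det(\hat\Sigma_T/\lambda)\le(1+T/\lambda)^d$. Hence the first term
on the right of \eqref{eq:step} sums to at most $\tilde O(D\sqrt T+Dd)$.

By Lemma~\ref{lem:ridge}, $\sum_t\hat q_t^2$ and $\sum_t\tilde q_t^2$ are both
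$\tilde O(d)$. As $\hat\beta_T^2=\tilde O(d)$, the second term sums to
$\tilde O(d^2/\eta)$.

Finally, $\tilde\beta_T\ge D^2$ and $\check\beta_T\bar\sigma_t\ge D$, so the
definition of $E_t$ gives
\begin{equation}\label{eq:E}
E_t\le\tilde\beta_T\tilde q_t+D\check\beta_T\bar\sigma_t\hat q_t .
\end{equation}
Both coefficients are $\tilde O(D^2d)$. By Cauchy--Schwarz,
$\sum_tE_t=\tilde O(D^2d^{3/2}\sqrt T)$, so the third term sums to
$\tilde O(\eta W)$. Altogether,
\[
\Reg(T)=\tilde O\big(D\sqrt T+Dd+d^2/\eta+\eta W\big)=\tilde O\big(d\sqrt W\big)
=\tilde O\big(d\sqrt{DT}+D\sqrt{dT}+Dd^{7/4}T^{1/4}\big).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:burn}
The term $Dd^{7/4}T^{1/4}$ can be replaced by $Dd^{5/2}$. Take
$W=DT+D^2T/d+D^2d^3$, so that $\eta=d/\sqrt W\le1/(D\sqrt d)$. Insert
\eqref{eq:E} into \eqref{eq:cancel} before applying AM--GM. Since
$\check\beta_T\le\sqrt d\,\hat\beta_T$, this replaces the constant $6$ by $8$
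and $E_t$ by $\tilde\beta_T\tilde q_t$. The latter sums to
$\tilde O(D^2d\sqrt T)$, and $D^2d\sqrt T\le D^2T/d+D^2d^3\le W$. The regret is
again $\tilde O(d\sqrt W)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{The hard instances}

We use the two-state MDPs of \citet{wu}. Put $m=d-1$, $p=1/D\le1/3$ and
$\Delta=m/(24\sqrt{DT})$. The assumption on $T$ gives $\Delta\le p/2$. The
states are $0$ and $1$, the reward is $r(s,a)=s$, the actions are
$a\in\{\pm1\}^m$, and $s_1=0$. For each $v\in\{\pm1\}^m$, let
\[
\PP_v(1|0,a)=p+\Delta\la a,v\ra/m,\qquad \PP_v(0|1,a)=p .
\]
The diameter is $\max\{1/p,1/(p+\Delta)\}=D$. To check
Definition~\ref{def:mix}, take $c_1=\sqrt{\Delta/(m(1+\Delta))}$,
$c_2=1/\sqrt{1+\Delta}$, $\theta^*=(\Delta v/(mc_1),\,1/c_2)$ and
\begin{align*}
\phi(1|0,a)&=(c_1a,\,c_2p),&\phi(0|0,a)&=(-c_1a,\,c_2(1-p)),\\
\phi(0|1,a)&=(0,\,c_2p),&\phi(1|1,a)&=(0,\,c_2(1-p)).
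\end{align*}
Then $\|\theta^*\|=1+\Delta\le B$, and $\|\phi_F\|^2\le mc_1^2+c_2^2=1$ whenever
$F$ takes values in $[0,1]$.

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $H=1/(2p+\Delta)\ge2D/5$ and $h(s)=Hs$. Always playing $v$ earns the average
reward $(p+\Delta)H$, so $\rho^*\ge(p+\Delta)H$. Checking the two states gives
\[
(p+\Delta)H-r(s,a)=[\PP_vh](s,a)-h(s)
+\frac{2H\Delta}{m}\sum_{j=1}^m\mathbf 1\{s=0,\ a_j\ne v_j\}.
\]
Let $P_v$ be the law of the first $T$ rounds in instance $v$. Sum the identity
along the trajectory and use $h(s_{T+1})\ge0=h(s_1)$ to get
\begin{equation}\label{eq:gap}
\E_v[\Reg(T)]\ge\frac{2H\Delta}{m}\sum_{t=1}^T\sum_{j=1}^m
P_v(s_t=0,\ a_{t,j}\ne v_j).
\end{equation}

The probabilities $z_t=P_v(s_t=0)$ satisfy $z_1=1$ and
$z_{t+1}\ge(1-2p)z_t+p(1-z_t)=p+(1-3p)z_t$. By induction, $z_t\ge1/3$.

Let $v'$ be $v$ with coordinate $j$ flipped. The two kernels differ only at
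state $0$. There they are Bernoulli laws whose means $x,y\in[p/2,1/2]$ differ by
$2\Delta/m$, so their KL divergence is at most
$(x-y)^2/(y(1-y))\le16D\Delta^2/m^2=1/(36T)$. By the chain rule,
$\mathrm{KL}(P_v\|P_{v'})\le1/36$. Pinsker's inequality
$\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ then gives
$\mathrm{TV}(P_v,P_{v'})\le1/8$. Hence
\[
P_v(s_t=0,\ a_{t,j}\ne v_j)+P_{v'}(s_t=0,\ a_{t,j}\ne v'_j)
\ge P_v(s_t=0)-\tfrac18\ge\tfrac5{24}.
\]
So each probability in \eqref{eq:gap} is at least $5/48$ on average over $v$.
For some $v$, it follows that
\[
\E_v[\Reg(T)]\ge\frac{5H\Delta T}{24}\ge\frac{D\Delta T}{12}
=\frac{m\sqrt{DT}}{288}\ge\frac{d\sqrt{DT}}{576}.\qedhere
\]
\end{proof}

\section{Proof of Supporting Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:evi}}

Because $\mathcal C_k\subseteq\mathcal B$, the operator $\cL=\cL_k$ is monotone
and commutes with adding constants. Since $\cL0\le1$, induction gives
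$\cL u\le u+1$ for every iterate $u$. Put $\rho=\max(\cL u-u)\le1$. As
$\theta^*\in\mathcal C_k$,
\[
r(s,a)+[\PP u](s,a)\le u(s)+\rho\qquad\text{for all }s,a.
\]
Averaging this along the trajectory of any policy shows that $\rho^*\le\rho$.
When EVI stops, we therefore have $\cL u-u\ge\rho-\epsilon\ge\rho^*-\epsilon$.

The same display shows that $u(s_t)-t$ is a supermartingale under any policy.
Start at $s$ and follow a policy that reaches $s'$ in expected time at most $D$.
Optional stopping gives $u(s')-u(s)\le D$, so $\spn(u)\le D$. Centering $u$
yields both claims. \qed

\begin{remark}\label{rem:halt}
The averaged operator $(\mathrm{Id}+\cL)/2$ is also monotone and commutes with
adding constants, and it maps $0$ to a function at most $1/2$. Its iterates
therefore also satisfy $\cL u\le u+1$, and the proof above applies to them. They
also terminate. By \citet{ishikawa}, if $N$ is a nonexpansive self-map of a
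Banach space and the sequence $u_{n+1}=(u_n+Nu_n)/2$ is bounded, then
$\|Nu_n-u_n\|\to0$. Apply this to $\cL$ on $\R^{\mathcal S}$ modulo constants,
with the norm $\spn$. The iterates are bounded because $\spn(u_n)\le D$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:ridge}}

We have $q_i^2\le1$ and
$q_i^2\le2\log(1+\|x_i\|_{\Sigma_i^{-1}}^2)=2\log(\det\Sigma_{i+1}/\det\Sigma_i)$.
The first claim follows by summing, since
$\det\Sigma_{t+1}\le(\operatorname{tr}\Sigma_{t+1}/d)^d\le(\lambda+tL^2/d)^d$.

For the second claim we follow \citet{pinelis} and \citet{mgr}. The function
$F(z)=\cosh\|z\|$ is smooth on $\R^d$. The eigenvalues of its Hessian are
$\cosh\|z\|$ and $\sinh\|z\|/\|z\|$, and both are at most $F(z)$. Also
$F(z+vh)\le e^vF(z)$ for $v\ge0$ and $\|h\|\le1$. As
$\int_0^1(1-v)e^v\,dv<1$, Taylor's formula gives
\[
F(z+h)\le(1+\|h\|^2)F(z)+\la\nabla F(z),h\ra\qquad\text{for }\|h\|\le1 .
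\]
Let $S_t=\sum_{i<t}\xi_ix_i$ and $0<\alpha\le1/R$. Apply this inequality to
$z=\alpha\Sigma_{t+1}^{-1/2}S_t$, which is $\mathcal F_t$-measurable, and
$h=\alpha\xi_t\Sigma_{t+1}^{-1/2}x_t$, which has conditional mean zero. The
matrix $\Sigma_{t+1}$ dominates both $\Sigma_t$ and $x_tx_t^\top$, so
$\|z\|\le\alpha\|S_t\|_{\Sigma_t^{-1}}$ and $\|h\|\le\alpha|\xi_t|q_t\le1$. It
follows that
\[
M_t=\cosh\big(\alpha\|S_t\|_{\Sigma_t^{-1}}\big)
\exp\Big(-\alpha^2\sigma^2\sum_{i<t}q_i^2\Big)
\]
is a supermartingale with $M_1=1$.

Fix $t$ and choose $1/\alpha=R+\sigma\sqrt{\Gamma_t/\iota_t}$. By Markov's
inequality, $M_t\le2t^2/\delta$ with probability at least $1-\delta/(2t^2)$. On
this event, $\cosh v\ge e^v/2$ gives
\[
\|S_t\|_{\Sigma_t^{-1}}\le\iota_t/\alpha+\alpha\sigma^2\Gamma_t
\le R\iota_t+2\sigma\sqrt{\Gamma_t\iota_t}.
\]
Take a union bound over $t$. To finish, note that
$\theta_t-\theta^*=\Sigma_t^{-1}(S_t-\lambda\theta^*)$ and
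$\|\lambda\theta^*\|_{\Sigma_t^{-1}}\le\sqrt\lambda B=1$. \qed

\subsection{Proof of Lemma~\ref{lem:conf}}

Let $t<\tau$, so that $|w_t|\le D/2$ by Lemma~\ref{lem:evi}. Apply
Definition~\ref{def:mix} to $w_t^2$ and to the positive and negative parts of
$w_t$. This gives $\|\tilde x_t\|\le D^2/4$ and
$\|\hat x_t\|\le D/\bar\sigma_t\le\sqrt d$.

Next compare $V_t=\la\phi_{w_t^2},\theta^*\ra-\la\phi_{w_t},\theta^*\ra^2$ with
$\bar V_t$, term by term. All four terms lie in $[0,D^2/4]$. The true moments
lie in the clipping intervals, so clipping does not increase the errors, and
squaring is $D$-Lipschitz on $[-D/2,D/2]$. Cauchy--Schwarz, the definition of
$\tau$ and $\hat\beta_t\le\check\beta_t$ now give $|\bar V_t-V_t|\le E_t$. This
implies \eqref{eq:var}.

For the last claim, replace the data of both streams by $(0,0)$ from round
$\tau$ on. The modified streams satisfy the hypotheses of Lemma~\ref{lem:ridge},
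with the following parameters.
\begin{itemize}
\item For the hats, $L=R=\sqrt d$, and $\sigma=1$ by \eqref{eq:var}. Here
$\Gamma_t\le2d\log(1+t/\lambda)\le8d\log(1+t/(4\lambda))$, so the radius in
Lemma~\ref{lem:ridge} is at most $\hat\beta_t$.
\item For the tildes, $L=R=\sigma=D^2/4$. Put $y=tD^2/(4d\lambda)$ and recall
that $\lambda\le1\le D$. If $t\ge d$, then $y\ge D^2/4$ and
$\Gamma_t\le2d\log(1+yD^2/4)\le4d\log(1+y)$. If $t<d$, then
$\Gamma_t\le t\le5d\log(1+t/(4d))\le5d\log(1+y)$. In both cases the radius is at
most $\tilde\beta_t$.
\end{itemize}
So with probability at least $1-2\delta$, both modified regressions obey their
confidence bounds at every round. If $\tau\le T$, they coincide at round $\tau$
with the regressions of the algorithm, which use only data from earlier rounds.
One of those violates its bound, by the definition of $\tau$. Hence
$\Pr(\tau\le T)\le2\delta$. \qed

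\end{document}
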